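\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\U}{\mathbb U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}

\title{A Short Proof of Near Optimality of Euler Approximations for Drift-Controlled McKean--Vlasov and Interacting Particle Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the near optimality theorem of Pradhan and Y\"uksel for controlled McKean--Vlasov diffusions. The data are bounded and Lipschitz, the action space is compact, the diffusion matrix is uncontrolled and may be degenerate, and policies may be randomized. (i) By drawing each action from the occupation measure of a control over the preceding time step, we show that the values of the Euler model converge, uniformly in the number $N$ of particles. This holds for discounted costs and, with error $O(\sqrt h)$ in the time step $h$, for finite horizons. Optimal Markov policies of the McKean--Vlasov Euler model exist, and their action sequences are near optimal in continuous time. (ii) These policies are near optimal for $N$ particles when each agent runs an independent copy, as $h\to0$ and $N\to\infty$ in any manner. Policies obtained by dynamic programming may instead be evaluated at the empirical measure, if $N$ is large depending on $h$. (iii) An example shows that this dependence on $h$, which the original statement omits, is necessary.
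\end{abstract}

\tableofcontents

\section{Introduction}

A large population of cooperating agents who interact through their distribution is commonly modelled by the controlled McKean--Vlasov equation
\begin{equation}\label{MV}
dX_t=b(X_t,\cL(X_t),U_t)\,dt+\sigma(X_t,\cL(X_t))\,dW_t,\qquad X_0=x\in\R^d .
\end{equation}
Policies are usually computed for a time discretization of \eqref{MV}. Pradhan and Y\"uksel \cite{PY} justify this for bounded Lipschitz data, without convexity or nondegeneracy. Their main theorem says that the Euler model has an optimal Markov policy, that its value converges to the continuous-time value, and that the interpolated optimal control is asymptotically optimal \cite[Theorems 4.3, 4.7, 4.10--4.12]{PY}. They then extend it to $N$ particles \cite[Theorems 5.5--5.7, 5.9, 5.10]{PY}.

Their proof puts a weak topology on relaxed controls, proves continuity of the cost, extracts a continuous-time optimizer, approximates it by the chattering lemma, and proves strong convergence of the Euler scheme. The approximation steps are repeated for $N$ particles. The limit in $N$ is taken from the theory of exchangeable teams \cite{SSY}.

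Several other approaches are known. Lacker \cite{La} and Djete, Possama\"i and Tan \cite{DPT} treat the limit in $N$ by compactness and martingale problems. Rates for piecewise-constant controls have been obtained by regularizing the value function in classical control \cite{Kr,JPR}, and under convexity or smoothness in mean-field control \cite{RSTZ}. Two recent papers on path-dependent problems are closest to ours. Bokanowski, Chassagneux, Li and Reisinger \cite{BCLR} replace a control on each time step by a constant one, using a Filippov convexity condition, and obtain an error $O(h^{1/4})$. Lauri\`ere and Talbi \cite{LT} make that estimate uniform in $N$. They combine it with an equivalence between open-loop and feedback formulations, a comparison of two Bellman equations, and sharp bounds for empirical measures. This gives rates in $N$, which we do not pursue.

Under the hypotheses of \cite{PY} (Assumption~\ref{A} below), for finite horizon and discounted costs, and with randomized policies allowed, this paper contributes the following.
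\begin{itemize}
\item An explicit rule turns any relaxed control into a discrete-time control of almost the same cost. Its analysis needs only the variance of a sum of independent variables and Gronwall's lemma. One calculation covers \eqref{MV} and every particle system. It gives convergence of the values uniformly in $N$, at rate $\sqrt h$ for finite horizons (Theorem~\ref{T:time}). No topology on control processes, continuous-time optimizer, chattering lemma or convexity condition is used.

\item One telescoping identity gives optimal Markov policies, which completes the main theorem (Theorem~\ref{T:main}). With an elementary law of large numbers, the same identity gives the limit in $N$ (Theorem~\ref{T:N}). Neither exchangeability nor an $N$-particle Bellman equation is needed.

\item Theorems 5.6 and 5.7 of \cite{PY} evaluate the policy at the empirical measure and assert thresholds for $h$ and $N$ that are independent of each other. \emph{In that form they are false} (Proposition~\ref{P:order}). We prove two corrected forms. The thresholds are independent if each agent runs its own copy of the McKean--Vlasov control. The empirical measure may be used if the threshold for $N$ depends on $h$.
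\end{itemize}
The finite-state quantization results of \cite[Section 6]{PY} are not treated here.

The ingredients have precedents. Delaying a control by one step to keep it adapted is familiar from chattering constructions \cite{KD}, and averaging over a step is used in \cite{BCLR}. Sampling from a regular relaxed feedback policy is analysed in \cite{JOZ,CL}, with strong order $1/2$ for uncontrolled volatility in \cite{JOZ}. Our observation is that sampling from the delayed occupation measure requires no regularity of the control. Dynamic programming on laws is as in \cite{PW,Ba,SSY}. Lemma~\ref{L:N} follows the one-step comparisons of \cite{MP,Ba,LT}; in particular, its conditional independence argument appears in \cite[Theorem 2.2]{LT}. Lemma~\ref{L:copies} is Sznitman's coupling \cite{Sz}.

\section{The Control Problems}

Let $\U$ be a compact metric space. Let $\cP_1$ be the space of probability measures on $\R^d$ with finite first moment, with the Wasserstein distance $\mathcal W_1$. Matrices carry the Frobenius norm.

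\begin{assumption}\label{A}
The drift $b(y,\mu,\zeta)\in\R^d$, the diffusion matrix $\sigma(y,\mu)\in\R^{d\times d}$, the running cost $c(y,\mu,\zeta)$ and the terminal cost $g(y,\mu)$ are continuous and bounded by $L$. They are $L$-Lipschitz in $(y,\mu)\in\R^d\times\cP_1$ for the sum metric, uniformly in $\zeta\in\U$.
\end{assumption}

This assumption is in force throughout. We identify $\U$ with the Dirac masses in $\cP(\U)$ and extend $b,c$ to $\cP(\U)$ by integration. The extensions still satisfy Assumption~\ref{A}.

\subsection{Continuous-time models}

Let $N\in\mathbb N\cup\{\infty\}$. For finite $N$, a \emph{configuration} is a random vector $Z=(Z^1,\dots,Z^N)$, and we put $\mu[Z]=\frac1N\sum_i\delta_{Z^i}$ and $\bE Z=\frac1N\sum_i\E Z^i$. The index $N=\infty$ denotes the McKean--Vlasov model. There a configuration has one component, $\mu[Z]=\cL(Z)$ and $\bE=\E$.

Operations on configurations act componentwise, and $\|Z\|^2=\bE|Z|^2$. For $f\in\{b,\sigma,c,g\}$, let $f(Z,u)$ have components $f(Z^i,\mu[Z],u^i)$, with $u$ omitted for $\sigma$ and $g$. Since $\E\,\mathcal W_1(\mu[Z],\mu[Z'])^2\le\|Z-Z'\|^2$, for every $N$ we have
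\begin{equation}\label{lip}
\|f(Z,u)-f(Z',u)\|\le 2L\|Z-Z'\| .
\end{equation}

Take a filtered probability space on which $W=(W^i)$ is a standard Brownian motion, each $W^i$ being $d$-dimensional. An \emph{admissible control} is a progressively measurable process $U=(U^i_t)_{t\ge0}$ with components in $\cP(\U)$. Thus agents may share all information. The state solves
\[
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X^i_0=x .
\]
Picard iteration and \eqref{lip} give a unique solution. Boundedness gives $\|X_t-X_s\|\le 2L\sqrt h$ when $|t-s|\le h\le1$. Hence, for any random $u$,
\begin{equation}\label{mod}
\|f(X_t,u)-f(X_s,u)\|\le 4L^2\sqrt h,\qquad |t-s|\le h\le 1 .
\end{equation}

\noindent\textbf{Cost criteria.} For a horizon $T>0$ and a discount rate $\alpha>0$, let
\[
J^N_T(U)=\bE\Big[\int_0^Tc(X_t,U_t)\,dt+g(X_T)\Big],\qquad
J^N_\alpha(U)=\bE\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt .
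\]

\subsection{Discrete-time models}

Let $0<h\le1$, $t_k=kh$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. The action space $A$ may be either $\U$ or $\cP(\U)$; all results hold for both choices. A \emph{discrete control} is a sequence $a=(a_k)_{k\ge0}$ of $\cF_{t_k}$-measurable configurations with components in $A$. Its Euler chain is
\begin{equation}\label{euler}
Y_{k+1}=Y_k+h\,b(Y_k,a_k)+\sigma(Y_k)\Delta W_k,\qquad Y_0^i=x .
\end{equation}
As in \cite{PY}, it is applied in continuous time through the interpolation $\bar a_t=a_k$ for $t\in[t_k,t_{k+1})$.

\medskip
\noindent\textbf{Cost criteria.} For the finite horizon put $K=\lfloor T/h\rfloor$ and $\beta=1$. For the discounted cost put $K=\infty$ and $\beta=e^{-\alpha h}$. The respective costs are
\[
J^N_{T,h}(a)=\bE\Big[h\sum_{k<K}c(Y_k,a_k)+g(Y_K)\Big],\qquad
J^N_{\alpha,h}(a)=\bE\Big[h\sum_{k\ge0}\beta^kc(Y_k,a_k)\Big].
\]
We write $J^N$ and $J^N_h$ in statements that hold for both criteria, and put
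\[
V^N=\inf_UJ^N(U),\qquad V^N_h=\inf_aJ^N_h(a).
\]
The infima also range over the probability space; Remark~\ref{R:space} shows that this is only a convenience.

\medskip
\noindent\textbf{Policies.} A \emph{Markov policy} $\pi$ is a sequence of Borel probability kernels $\pi_k(du\,|\,y,\mu)$ on $A$. For each $N$ it generates a discrete control $a^\pi$: agent $i$ draws $a^i_k$ from $\pi_k(\cdot\,|\,Y^i_k,\mu[Y_k])$, using a fresh independent uniform variable. Policies that do not randomize are discussed in Section~\ref{S:rand}.

\section{Piecewise-Constant Policies by Delayed Sampling}

Below, $C_T$ denotes constants that depend only on $L$ and $T$ and are nondecreasing in $T$.

\subsection{Stability of the Euler recursion}

\begin{lemma}\label{L:stab}
Fix $T$ and a discrete control $a$. Suppose that $\cF_{t_k}$-measurable configurations $Z_k$ satisfy
\[
Z_k=x+\sum_{j<k}\big(h\,b(Z_j,a_j)+\sigma(Z_j)\Delta W_j\big)+R_k,\qquad \|R_k\|\le r,\qquad k\le K .
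\]
Then
\[
\Big|J^N_{T,h}(a)-\bE\Big[h\sum_{k<K}c(Z_k,a_k)+g(Z_K)\Big]\Big|\le C_T\,r .
\]
\end{lemma}

\begin{proof}
Put $e_k=\|Z_k-Y_k\|$ and subtract the summed form of \eqref{euler}. By \eqref{lip}, the Cauchy--Schwarz inequality and orthogonality of martingale increments,
\[
e_k^2\le 3r^2+12L^2(T+1)\,h\sum_{j<k}e_j^2 .
\]
Gronwall's lemma gives $e_k\le C_Tr$. Now apply \eqref{lip} to $c$ and $g$.
\end{proof}

\subsection{The sampled control}

Let $U$ be admissible. Enlarge $\cF_0$ by i.i.d.\ uniform variables, one for each agent and time step, independent of the original space. Fix $\zeta_0\in\U$. Using these variables, define the \emph{sampled control} of $U$ by
\begin{equation}\label{sample}
a^i_0=\zeta_0,\qquad a^i_j\in\U\ \text{ is drawn from }\ \frac1h\int_{t_{j-1}}^{t_j}U^i_s\,ds\in\cP(\U),\quad j\ge1 .
\end{equation}
This is a discrete control, because $a_j$ uses $U$ only up to time $t_j$.

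\begin{lemma}\label{L:sample}
There is a function $\rho$, independent of $N$, $x$ and the controls, with $\rho(h)\to0$ as $h\to0$, such that
\[
|J^N(U)-J^N_h(a)|\le\rho(h)
\]
whenever $U=\bar a$ or $a$ is the sampled control of $U$. For the finite horizon, $\rho(h)=C_T\sqrt h$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Fix $T$ and let $X$ be the state under $U$. We claim that
\begin{equation}\label{quad}
\Big\|\int_0^{t_k}f(X_s,U_s)\,ds-h\sum_{j<k}f(X_{t_j},a_j)\Big\|\le C_T\sqrt h,\qquad f\in\{b,c\},\quad k\le K .
\end{equation}
If $U=\bar a$, this follows from \eqref{mod}. If $a$ is the sampled control, condition on $(X,U)$. The terms $hf(X_{t_j},a_j)$, $j\ge1$, are then independent, with components bounded by $Lh$ and with means $\int_{t_{j-1}}^{t_j}f(X_{t_j},U_s)\,ds$. Their variances add, so
\[
\Big\|h\sum_{j=1}^kf(X_{t_j},a_j)-\sum_{j=1}^k\int_{t_{j-1}}^{t_j}f(X_{t_j},U_s)\,ds\Big\|\le Lh\sqrt k\le L\sqrt{Th}.
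\]
Shifting the range of the first sum to $0\le j<k$ changes it by at most $2Lh$. By \eqref{mod}, replacing $X_{t_j}$ with $X_s$ in the second sum changes it by at most $4L^2T\sqrt h$. This proves \eqref{quad}.

\textbf{Step 2: finite horizon.} Apply Lemma~\ref{L:stab} to $Z_k=X_{t_k}$. The remainder $R_k$ is the difference in \eqref{quad} for $f=b$, plus
\[
\sum_{j<k}\int_{t_j}^{t_{j+1}}\big(\sigma(X_s)-\sigma(X_{t_j})\big)\,dW_s .
\]
This sum has norm at most $4L^2\sqrt{Th}$, by It\^o's isometry and \eqref{mod}. The lemma and \eqref{quad} for $f=c$ therefore place $J^N_{T,h}(a)$ within $C_T\sqrt h$ of $\bE[\int_0^{t_K}c(X_s,U_s)\,ds+g(X_{t_K})]$. The latter differs from $J^N_T(U)$ by at most $Lh+4L^2\sqrt h$.

\textbf{Step 3: discounted cost.} Take $g=0$. Since $k<\lfloor T/h\rfloor$ exactly when $T\ge t_{k+1}$, Fubini's theorem gives
\begin{equation}\label{exp}
J^N_\alpha(U)=\int_0^\infty\alpha e^{-\alpha T}J^N_T(U)\,dT,\qquad
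e^{-\alpha h}J^N_{\alpha,h}(a)=\int_0^\infty\alpha e^{-\alpha T}J^N_{T,h}(a)\,dT .
\end{equation}
Also $(1-e^{-\alpha h})|J^N_{\alpha,h}(a)|\le Lh$. By Step 2 we may take
\[
\rho(h)=Lh+\int_0^\infty\alpha e^{-\alpha T}\min\{C_T\sqrt h,\,2LT\}\,dT ,
\]
which tends to zero by dominated convergence.
\end{proof}

\begin{theorem}\label{T:time}
Under Assumption~\ref{A}, for either criterion, every $N\in\mathbb N\cup\{\infty\}$ and every discrete control $a$,
\[
|V^N_h-V^N|\le\rho(h),\qquad 0\le J^N(\bar a)-V^N\le J^N_h(a)-V^N_h+2\rho(h).
\]
\end{theorem}

\begin{proof}
Sampling gives $V^N_h\le J^N(U)+\rho(h)$ for every $U$, so $V_h^N\le V^N+\rho(h)$. Interpolation gives $V^N\le J^N(\bar a)\le J^N_h(a)+\rho(h)$ for every $a$. Both assertions follow.
\end{proof}

\begin{remark}\label{R:space}
The cost $J_h^N(a)$ depends only on the law of $(a_k,\Delta W_k)_{k\ge0}$. On any space carrying $W$ and independent uniform variables, this law is reproduced by drawing $a_k$ from its conditional law given $(a_j,\Delta W_j)_{j<k}$. A sampled control has deterministic $a_0$, so for it $W$ alone suffices: draw $a_k$ using the Brownian bridge of $W$ over $[t_{k-1},t_k]$. These bridges are independent of each other and of all the grid increments. Thus, for every $U$, some control adapted to $W$ costs at most $J^N(U)+2\rho(h)$. Letting $h\to0$ shows that $V^N$ is the same on every fixed probability space.
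\end{remark}

\section{Optimal Discrete-Time McKean--Vlasov Policies and Their Near Optimality}

\subsection{Dynamic programming}

Fix $h$. For $\mu\in\cP_1$, let $\Theta(\mu)$ be the set of laws on $\R^d\times A$ with first marginal $\mu$. It is compact in $\mathcal W_1$, because $A$ is compact and the first marginal is fixed. For $(y,u)\sim\theta\in\Theta(\mu)$ and an independent Gaussian $w\sim\mathcal N(0,hI_d)$, put
\[
\hat c(\theta)=\E\,c(y,\mu,u),\qquad \Phi(\theta)=\cL\big(y+h\,b(y,\mu,u)+\sigma(y,\mu)w\big).
\]
Both maps are continuous in $\mathcal W_1$. To see this, realize $\theta_n\to\theta$ by pairs converging in $L^1$, use the same $w$, and apply bounded convergence. For bounded continuous $v:\cP_1\to\R$ we may thus define
\[
(\mathcal Tv)(\mu)=\min_{\theta\in\Theta(\mu)}\big\{h\,\hat c(\theta)+\beta\,v(\Phi(\theta))\big\}.
\]

\begin{lemma}\label{L:bellman}
If $v$ is bounded and uniformly continuous, then so is $\mathcal Tv$.
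\end{lemma}

\begin{proof}
Boundedness is clear. Given $\theta\in\Theta(\mu)$ and $\mu'\in\cP_1$, take an optimal coupling $(y,y')$ of $\mu$ and $\mu'$, and draw $u$ from $\theta(du\,|\,y)$. Then $\theta'=\cL(y',u)\in\Theta(\mu')$ satisfies
\[
|\hat c(\theta)-\hat c(\theta')|\le2L\,\mathcal W_1(\mu,\mu'),\qquad
\mathcal W_1(\Phi(\theta),\Phi(\theta'))\le(1+4L)\,\mathcal W_1(\mu,\mu').
\]
Apply this to a minimizer $\theta$, and then exchange $\mu$ and $\mu'$.
\end{proof}

For the finite horizon, let $v_K(\mu)=\int g(y,\mu)\,\mu(dy)$ and $v_k=\mathcal Tv_{k+1}$. For the discounted cost, $\mathcal T$ is a $\beta$-contraction on the Banach space of bounded uniformly continuous functions; let every $v_k$ be its fixed point. In both cases the $v_k$ are bounded and uniformly continuous. For $k<K$ the gap
\[
G_k(\theta)=h\,\hat c(\theta)+\beta\,v_{k+1}(\Phi(\theta))-v_k(\mu),\qquad\theta\in\Theta(\mu),
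\]
is continuous and nonnegative, and its zero set in each $\Theta(\mu)$ is nonempty and compact.

We use two standard measurability facts. First, a Borel subset of a product of two Polish spaces whose sections are nonempty and compact contains the graph of a Borel map \cite[Theorem 18.18]{Ke}. Second, a Borel family of laws on such a product has a disintegration that is jointly Borel in the parameter and the first coordinate \cite[Proposition 7.27]{BS}. Applied to the closed set $\{(\mu,\theta):\theta\in\Theta(\mu),\ G_k(\theta)=0\}$, they give a Markov policy $\pi$ with
\begin{equation}\label{bell}
G_k\big(\mu(dy)\,\pi_k(du\,|\,y,\mu)\big)=0\qquad\text{for all }\mu\in\cP_1,\ k<K .
\end{equation}
We call any policy satisfying \eqref{bell} a \emph{Bellman policy}. For the discounted cost $G_k$ does not depend on $k$, so $\pi$ can be taken stationary.

\subsection{Near optimality}

Let $a$ be a discrete control, for any $N$, and write $\mu_k=\mu[Y_k]$. Let $\theta_k\in\Theta(\mu_k)$ be possibly random measures with $\E\,\hat c(\theta_k)=\bE\,c(Y_k,a_k)$. Inserting the definition of $G_k$ and telescoping gives
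\begin{equation}\label{tele}
J^N_h(a)-v_0(\delta_x)=\sum_{k<K}\beta^k\,\E\,G_k(\theta_k)+\sum_{k<K}\beta^{k+1}\,\E\big[v_{k+1}(\mu_{k+1})-v_{k+1}(\Phi(\theta_k))\big].
\end{equation}

\begin{theorem}[Main theorem]\label{T:main}
Under Assumption~\ref{A}, for either criterion, $V_h^\infty=v_0(\delta_x)$ and every Bellman policy is optimal for the discrete-time McKean--Vlasov problem. In particular an optimal Markov policy exists, and it can be taken stationary for the discounted cost. Moreover, for every optimal discrete control $a$,
\[
|V^\infty_h-V^\infty|\le\rho(h),\qquad 0\le J^\infty(\bar a)-V^\infty\le2\rho(h).
\]
Here $\rho(h)\to0$ as $h\to0$, and $\rho(h)=C_T\sqrt h$ for the finite horizon.
\end{theorem}

\begin{proof}
Take $N=\infty$ and $\theta_k=\cL(Y_k,a_k)$ in \eqref{tele}. Then $\mu_{k+1}=\Phi(\theta_k)$, so the second sum vanishes. The first sum is nonnegative for every discrete control and is zero for a Bellman policy. The two estimates are Theorem~\ref{T:time}.
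\end{proof}

\section{Near Optimality for $N$ Interacting Particles}

For finite $N$, the second sum in \eqref{tele} is controlled by a law of large numbers.

\begin{lemma}\label{L:lln}
There are numbers $\gamma_N(M)$, nondecreasing in $M$ and tending to zero as $N\to\infty$, with the following property. Let $Z^1,\dots,Z^N\in\R^d$ be conditionally independent given a $\sigma$-field $\cG$, with $\bE|Z|^4\le M$, and let $\nu=\frac1N\sum_i\cL(Z^i\,|\,\cG)$. Then
\[
\E\,\mathcal W_1(\mu[Z],\nu)^2\le\gamma_N(M)^2 .
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu[Z]$ and fix $\epsilon>0$. Let $q$ round the ball of radius $1/\epsilon$ to a finite $\epsilon$-net and send all other points to $0$. Its range $F_\epsilon$ is finite, and $|y-q(y)|\le\epsilon(1+|y|^2)$. Testing against $1$-Lipschitz functions that vanish at $0$ gives
\[
\mathcal W_1(\mu,\nu)\le\epsilon\int(1+|y|^2)\,(\mu+\nu)(dy)+\sum_{z\in F_\epsilon}|z|\,\big|(\mu-\nu)(q^{-1}\{z\})\big| .
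\]
By Jensen's inequality, the first term has $L^2$ norm at most $2\epsilon(1+\sqrt M)$. Given $\cG$, each $(\mu-\nu)(q^{-1}\{z\})$ is an average of $N$ independent centered variables bounded by $1$. So we may take
\[
\gamma_N(M)=\inf_{\epsilon>0}\Big\{2\epsilon(1+\sqrt M)+N^{-1/2}\sum_{z\in F_\epsilon}|z|\Big\}.\qedhere
\]
\end{proof}

Since $b$ and $\sigma$ are bounded, the Burkholder--Davis--Gundy inequality gives $\bE|Y_k|^4\le M_t$ for $t_k\le t$. Here $M_t$ is nondecreasing in $t$ and does not depend on $N$, $h$ or the control.

\begin{lemma}\label{L:N}
For each $h$ there are numbers $\eta_N(h)$, tending to zero as $N\to\infty$, such that every Bellman policy $\pi$ satisfies
\[
V^\infty_h-\eta_N(h)\le V^N_h\le J^N_h(a^\pi)\le V^\infty_h+\eta_N(h).
\]
\end{lemma}

\begin{proof}
We use \eqref{tele} in two ways.
\begin{itemize}
\item For an arbitrary discrete control, take $\cG_k=\sigma(Y_k,a_k)$ and $\theta_k=\frac1N\sum_i\delta_{(Y^i_k,a^i_k)}$. The first sum is nonnegative.
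\item For $a^\pi$, take $\cG_k=\sigma(Y_k)$ and $\theta_k=\mu_k(dy)\,\pi_k(du\,|\,y,\mu_k)$. The first sum is zero, by \eqref{bell}.
\end{itemize}
In both cases $\theta_k=\frac1N\sum_i\cL(Y^i_k,a^i_k\,|\,\cG_k)$, so \eqref{tele} applies. Moreover, given $\cG_k$, the states $Y^i_{k+1}$ are independent with average law $\Phi(\theta_k)$. By Lemma~\ref{L:lln}, $\mathcal W_1(\mu_{k+1},\Phi(\theta_k))\to0$ in $L^2$ as $N\to\infty$, uniformly over controls.

Since $v_{k+1}$ is bounded and uniformly continuous, each term of the second sum in \eqref{tele} tends to zero uniformly over controls. So does the sum itself: it has finitely many terms, or its terms are dominated by $2\beta^{k+1}\sup|v_0|$. As $v_0(\delta_x)=V_h^\infty$, the lemma follows.
\end{proof}

Given a discrete McKean--Vlasov control $a$, let $a^{\otimes N}$ be the $N$-particle control formed from independent copies $(W^i,a^i)$ of $(W,a)$. For a Markov policy, this means that each agent runs the McKean--Vlasov chain with its own noise and applies the resulting actions.

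\begin{lemma}\label{L:copies}
There are numbers $\kappa_N\to0$, independent of $h$ and $a$, with $|J^N_h(a^{\otimes N})-J^\infty_h(a)|\le\kappa_N$.
\end{lemma}

\begin{proof}
Fix $T$. Let $Z^i$ be the McKean--Vlasov chain driven by $(W^i,a^i)$. The $Z^i_k$ are independent with a common law $\nu_k$. By Lemma~\ref{L:lln}, $\mathcal W_1(\mu[Z_k],\nu_k)$ has $L^2$ norm at most $\gamma=\gamma_N(M_T)$ for $k\le K$. Replacing $\nu_j$ by $\mu[Z_j]$ in the recursion for $Z$ shows that Lemma~\ref{L:stab} applies with $r=L(T+\sqrt T)\gamma$. The same replacement changes the cost $J^\infty_{T,h}(a)$ by at most $L(T+1)\gamma$. This gives $\kappa_N=C_T\gamma_N(M_T)$ for the finite horizon.

For the discounted cost, \eqref{exp} lets us take
\[
\kappa_N=e^\alpha\int_0^\infty\alpha e^{-\alpha T}\min\{C_T\gamma_N(M_T),\,2LT\}\,dT ,
\]
which tends to zero by dominated convergence.
\end{proof}

\begin{theorem}\label{T:N}
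Under Assumption~\ref{A}, the following hold for either criterion.
\begin{itemize}
\item[(i)] $V^N\to V^\infty$ as $N\to\infty$.
\item[(ii)] There are numbers $\epsilon_N\to0$, independent of $h$, such that every optimal discrete McKean--Vlasov control $a$ satisfies
\[
0\le J^N\big(\overline{a^{\otimes N}}\big)-V^N\le2\rho(h)+\epsilon_N .
\]
\item[(iii)] Every Bellman policy $\pi$, evaluated at the states and empirical measure of the $N$-particle Euler chain, satisfies
\[
0\le J^N\big(\overline{a^\pi}\big)-V^N\le2\rho(h)+2\eta_N(h),
\]
where $\eta_N(h)\to0$ as $N\to\infty$ for each fixed $h$.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{T:time} and Lemma~\ref{L:N} give $|V^N-V^\infty|\le2\rho(h)+\eta_N(h)$. Let $N\to\infty$ and then $h\to0$ to obtain (i). By Lemmas~\ref{L:sample} and~\ref{L:copies} and Theorem~\ref{T:time},
\[
J^N\big(\overline{a^{\otimes N}}\big)\le V^\infty_h+\kappa_N+\rho(h)\le V^\infty+\kappa_N+2\rho(h).
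\]
This is (ii), with $\epsilon_N=\kappa_N+|V^N-V^\infty|$. Finally, Lemma~\ref{L:N} gives $J_h^N(a^\pi)-V^N_h\le2\eta_N(h)$, and (iii) follows from Theorem~\ref{T:time}.
\end{proof}

\section{The Order of Limits and the Role of Randomization}

The proofs above do not use this section. It explains how our statements relate to those of \cite{PY}. Write $m(\mu)$ for the mean of $\mu$.

\subsection{Feedback from the empirical measure}

The policy in \cite[Theorems 5.6 and 5.7]{PY} comes from dynamic programming and is implemented as in Theorem~\ref{T:N}(iii). For this implementation no threshold for $N$ works for all small $h$, even with nondegenerate noise.

\begin{proposition}\label{P:order}
Let $d=1$, $x=0$, $\U=[-1,1]$, $\ell(\mu)=\min\{|m(\mu)|,2\}$, and
\[
b=\zeta,\qquad\sigma=1,\qquad c=|\zeta|+2\ell(\mu),\qquad g=2\ell(\mu).
\]
Take $T=1$ or $\alpha=1$, and let $1/h$ be an integer. Then Assumption~\ref{A} holds, and every Bellman policy satisfies
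\[
J^N\big(\overline{a^\pi}\big)-V^N\ge e^{-1}(1-h)\Big(1-\frac1N-\sqrt{Nh}\Big)-\frac4{\sqrt N}.
\]
For each large $N$, the right side exceeds $1/3$ once $h$ is small enough.
\end{proposition}

\begin{proof}
Assumption~\ref{A} holds because $\ell$ is bounded and $1$-Lipschitz. Start the discrete McKean--Vlasov problem at a step $k<K$, from a law $\mu$ with $h\le|m(\mu)|\le2$. By \eqref{tele}, started at step $k$, a Bellman policy is optimal for this problem.

For any control write $\ell_j=\ell(\mu_j)$, and let $s_j\le1$ be the expected effort $|\zeta|$ at step $j\ge k$. Then
\[
h\,s_j\ge\ell_j-\ell_{j+1},\qquad \ell_j\ge\big(\ell_k-(j-k)h\big)^+ .
\]
The first inequality bounds the cost below by a linear combination of the $\ell_j$ with strictly positive coefficients. (For the discounted cost this uses $e^h<1+2h$.) Moving the mean to $0$ at full speed and then stopping makes all these inequalities equalities. Every optimal control must therefore have $\ell_{k+1}=\ell_k-h$, and hence $s_k=1$. So a Bellman policy uses full effort whenever $h\le|m(\mu)|\le2$.

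Now consider $N$ particles, and let $B=\frac1N\sum_iW^i$ and $m_k=m(\mu[Y_k])$. For $1\le k<1/h$ we have $|m_k|\le1+|B_{t_k}|$, so $\mathbb P(|m_k|>2)\le1/N$. Given $\cF_{t_{k-1}}$, the variable $m_k$ is Gaussian with variance $h/N$, so $\mathbb P(|m_k|<h)\le\sqrt{Nh}$. The effort on $[h,1]$ alone therefore costs at least $e^{-1}(1-h)(1-1/N-\sqrt{Nh})$. On the other hand $\E|B_t|\le\sqrt{t/N}$, so the zero control shows that $V^N\le4/\sqrt N$.
\end{proof}

In this example $Y_k=X_{t_k}$, so letting the policy read the true states does not help.

\subsection{Policies without randomization}\label{S:rand}

The existence proof in \cite[Theorem 4.3]{PY} optimizes over joint laws of state and action, which corresponds to the randomized policies used here. Definition (4.4) of that paper can also be read as allowing only $\cP(\U)$-valued functions of the state history, inserted in the averaged drift with no random draw. Near optimality persists under that reading if some noise is present at the start, but not in general.

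\begin{proposition}
Let Assumption~\ref{A} hold and $N=\infty$. Let $\widetilde V_h$ be the infimum of $J_h^\infty$ over controls $a_k=\phi_k(Y_0,\dots,Y_k)$ with $\phi_k$ Borel. If $\sigma(x,\delta_x)\ne0$, then Theorem~\ref{T:time} holds for these controls with $\widetilde V_h$ in place of $V^\infty_h$. If $\sigma\equiv0$, then $\widetilde V_h$ need not converge to $V^\infty$.
\end{proposition}

\begin{proof}
Suppose $\sigma(x,\delta_x)\ne0$. The interpolation half of Theorem~\ref{T:time} is unchanged, so it suffices to show $\widetilde V_h\le V^\infty+\rho(h)$. Sampled controls start with $\zeta_0$, so \eqref{tele} and Lemma~\ref{L:sample} give
\[
v_0(\delta_x)+G_0(\delta_{(x,\zeta_0)})\le V^\infty+\rho(h).
\]
By \eqref{tele} again, it is enough to take $a_0=\zeta_0$ and then, successively for $1\le k<K$, make $G_k(\cL(Y_k,a_k))$ as small as we please.

Choose $\theta\in\Theta(\mu_k)$ with $G_k(\theta)=0$, and partition $\R^d$ into cubes $Q$ of diameter $r$. The law of $Y_1$ has no atoms. If $\mu_k(Q)>0$, neither does its conditional law given $\{Y_k\in Q\}$. Hence some Borel function of $Y_1$ has conditional law $\theta(Q\times\cdot)/\mu_k(Q)$ on this event; use it as $a_k$ there. Then $\mathcal W_1(\cL(Y_k,a_k),\theta)\le r$, and continuity of $G_k$ proves the first assertion.

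For the second, take $d=1$, $x=0$, $T=1$, $\U=[-1,1]$, $b=\zeta$, $\sigma=c=0$ and $g(y,\mu)=-\min\{|y-m(\mu)|,1\}$. Without randomization the chain is deterministic, so $\widetilde V_h=0$. A constant action $\pm1$ chosen by a fair coin gives $V^\infty=-1$.
\end{proof}

\section{Conclusion}

For bounded Lipschitz data and uncontrolled diffusion, the sampling rule \eqref{sample} compares continuous and discrete time directly, with an error that does not depend on the population size. The identity \eqref{tele} then yields both optimal randomized Markov policies and the large population limit. Independent copies of an optimal control are near optimal as soon as $h$ is small and $N$ is large. Bellman feedback from the empirical measure requires, in general, that $N$ be large depending on $h$.

\end{document}
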